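# A Simple Proof of the Matrix Multiplication Bound for Identifying Boolean Networks of Bounded Indegree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boolean networks are a basic model for inferring gene regulation from expression data. Akutsu, Miyano, and Kuhara showed that a Boolean network with $n$ nodes and fixed maximum indegree $D\ge2$ can be identified from $m$ examples by a Monte Carlo algorithm in $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time on a standard RAM, where $\omega$ is the exponent of matrix multiplication. This paper gives a simpler proof of their theorem, including its counting version. Each example receives a random integer weight, and a single integer matrix product yields the total weight of the examples on which each function is true. The proof needs no prime numbers, no classification of Boolean functions, and no recursion on $D$. It also replaces the second term of the bound by $mn^{D-(3-\omega)\lfloor D/2\rfloor}$, which is smaller for $D\ge4$.

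**Key words:** Boolean network, identification, counting, matrix multiplication, random weights.

## 1. INTRODUCTION

Gene expression data record how the states of many genes change together. In the Boolean network model, each gene is on or off, and its next state is a Boolean function of the current states of at most $D$ genes. To infer a network, one looks for the functions that agree with the observed transitions (Liang *et al.*, 1998).

For $n$ genes, $m$ examples, and fixed $D\ge 2$, exhaustive search takes $O(mn^{D+1})$ time (Akutsu *et al.*, 1999a), and a trie lowers this to $O(mn^D)$ (Akutsu *et al.*, 1999b). The main theorem of Akutsu *et al.* (2000, Theorem 2 and Corollary 2) states that the consistent functions can be counted for all genes in $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time with high probability. Later studies treated best-fit functions (Lähdesmäki *et al.*, 2003) and top-down search (Nam *et al.*, 2006), but we know of no other proof of this bound.

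The original proof computes fingerprints by matrix multiplication and compares them with the fingerprints of the outputs. We keep this plan and remove three of its components.

- **Number theory.** The original proof uses the fingerprint of Karp and Rabin (1987), which requires an estimate of the density of primes and an algorithm for generating a random prime. We need only the fact that a nonconstant linear equation in one unknown has at most one solution.
- **Case analysis.** It divides the functions with two inputs into five categories and gives a separate argument for XOR. We treat all functions by one formula.
- **Recursion.** It reaches $D>2$ by splitting the examples on a variable and combining the counts for the two parts. We use the same single product for every $D$.

Apart from the square matrix multiplication algorithm that defines $\omega$, our only outside tool is radix sort. The same computation also gives, in a few lines each, the results of Akutsu *et al.* (2000) on a single Boolean function, on noisy data, and on larger domains.

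The ingredients are known, and our contribution is the shorter proof obtained by combining them. Testing equality with a random linear form is due to Freivalds (1979). Matrices indexed by small subsets were used for cliques by Nešetřil and Poljak (1985), and our division into two halves follows the dominating set algorithm of Eisenbrand and Grandoni (2004). Lähdesmäki *et al.* (2003) add up example weights over the rows of a truth table, and indicator matrices appear for $D=2$ in Section 3.5 of Akutsu *et al.* (2000).

## 2. PROBLEMS AND RESULTS

### 2.1. Identification of Boolean networks

Fix $D\ge2$, and let $n\ge2$ and $m\ge1$. A *candidate* is a function $f:\{0,1\}^n\to\{0,1\}$ that depends on at most $D$ variables. The *counting problem* is the following.

**INPUT:** for each example $k=1,\ldots,m$, a vector $x(k)\in\{0,1\}^n$ and bits $y_1(k),\ldots,y_l(k)$.

**OUTPUT:** for each $j$, the number of candidates $f$ that are *consistent* with $y_j$, meaning that $f(x(k))=y_j(k)$ for every $k$.

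The case $l=n$ concerns a Boolean network and the case $l=1$ a Boolean function. A consistent network is a choice of one consistent candidate for each $j$. The *consistency problem* asks whether such a network exists, and the *identification problem* asks whether exactly one exists. In both, a network must be output if the answer is yes.

We represent a candidate by the set $S$ of variables on which it actually depends, together with its truth table over $S$. This representation is unique. Running through all $S$ with $|S|\le D$, and all tables that depend on every variable of $S$, therefore lists each candidate exactly once. The list has $N=O(n^D)$ members and takes $O(n^D)$ time to produce.

### 2.2. Model of computation and results

Following Akutsu *et al.* (2000), we use a RAM with random bits and constant-time arithmetic on $O(\log(mn))$-bit integers. We let $2\le\omega<3$ be a constant such that $s\times s$ matrices of such integers can be multiplied in $O(s^\omega)$ time. An algorithm valid over every ring, as assumed in that paper, serves this purpose when run modulo a sufficiently large power of two. If $\omega$ is understood as an infimum, it should be read as $\omega+\epsilon$ in both papers. This infimum is now known to be at most $9/4$ (OpenAI, 2026; see Pass, 2026, for integer matrices), but we do not use its value.

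Put
$$d=\lfloor D/2\rfloor,\qquad T=m^{\omega-2}n^D+mn^{D-(3-\omega)d}.$$
Since $d\ge1$, we have $T\le m^{\omega-2}n^D+mn^{D+\omega-3}$. We obtain:

- an $O(T)$ time Monte Carlo algorithm for $l=n$, which is the main theorem;
- an $O(T)$ time deterministic algorithm for $l=1$;
- an $O(T)$ time Monte Carlo algorithm for $l=n$ over any fixed finite domain.

## 3. ALGORITHMS FOR BOOLEAN NETWORKS AND FUNCTIONS

Suppose that example $k$ carries an integer $r_k$ of $O(\log(mn))$ bits. We define the *weights* of a function $f$ and of an output $y_j$ by
$$W(f)=\sum_{k=1}^m r_k\,f(x(k)),\qquad W(y_j)=\sum_{k=1}^m r_k\,y_j(k).$$
Section 3.1 computes the weights of all candidates, and Section 3.2 shows that comparing weights suffices when the $r_k$ are random. Together they prove the main theorem.

### 3.1. An algorithm for computing weights

Let $L=\{1,x_1,\overline{x_1},\ldots,x_n,\overline{x_n}\}$, $U=L^{D-d}$, and $V=L^{d}$. We regard a tuple in $U$ or $V$ as a function, namely the product of its entries.

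A candidate $f$ is the ordinary sum of at most $2^D$ products of literals, one for each row of its truth table with value 1. Pad each product with 1's to exactly $D$ factors, and cut it after the first $D-d$ factors. This gives, in constant time, an expression
$$f=\sum_a u_av_a\qquad(u_a\in U,\ v_a\in V).\tag{1}$$

Define a $|U|\times m$ matrix $X$ and a $|V|\times m$ matrix $Y$ by
$$X_{u,k}=r_k\,u(x(k)),\qquad Y_{v,k}=v(x(k)),$$
and compute $Z=X\cdot Y^t$. Then $Z_{u,v}=W(uv)$. Since $W$ is linear, (1) gives
$$W(f)=\sum_a Z_{u_a,v_a}.\tag{2}$$
Thus the weight of each candidate is read from $Z$ in constant time.

It remains to bound the time. Let $s=\min(m,|V|)$, the smallest of the three dimensions. Pad each dimension with zeros to a multiple of $s$, which at most doubles it, and cut the matrices into $s\times s$ blocks. The product then takes time
$$O\!\left(\frac{|U|\,|V|\,m}{s^3}\cdot s^\omega\right)=O(mn^Ds^{\omega-3})=O(T),$$
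because $s=m$ or $s=\Theta(n^d)$. Building $X$ and $Y$ and evaluating (2) for all candidates take $O(mn^{D-d}+n^D)$ time, which is $O(T)$ because $\omega\ge2$. We have proved:

**Lemma 1.** *For fixed $D\ge2$ and any $O(\log(mn))$-bit integers $r_1,\ldots,r_m$, the weights of all candidates can be computed deterministically in $O(T)$ time.*

### 3.2. An algorithm for Boolean networks

Let $l=n$. Fix a positive integer $\alpha$, and let $q$ be the least power of two with $q\ge Nn^{\alpha+1}$. The algorithm has three steps.

1. Choose $r_1,\ldots,r_m$ independently and uniformly from $\{0,\ldots,q-1\}$.
2. Compute all $W(f)$ by Lemma 1, and all $W(y_j)$ from the definition.
3. Sort these $N+n$ weights together. For each $j$, output the number of candidates $f$ with $W(f)=W(y_j)$.

If $f$ is consistent with $y_j$, the two weights are always equal. Otherwise, some $r_k$ has a nonzero coefficient in
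$$W(f)-W(y_j)=\sum_{k=1}^m r_k\bigl(f(x(k))-y_j(k)\bigr).$$
Whatever the other $m-1$ random numbers are, at most one value of this $r_k$ makes the sum zero. Hence $W(f)=W(y_j)$ with probability at most $1/q$. There are $Nn$ pairs $(f,j)$, so all $n$ counts are correct except with probability at most $Nn/q\le n^{-\alpha}$.

As for the time, Step 1 draws $O(m\log n)$ bits, and Step 2 takes $O(T+mn)$ time. For Step 3, recall that radix sort orders $M$ integers with $h$ digits in base $B$ in $O(h(M+B))$ time (Cormen *et al.*, 2009, Section 8.3). Our weights are nonnegative and less than $mq$, so they have $O(1)$ digits in base $m+n$. Sorting them and scanning the runs of equal weights take $O(n^D+m)$ time. Since $mn\le T$ and $n^D\le T$, the main theorem follows.

**Theorem 1.** *For fixed $D\ge2$ and fixed $\alpha\ge1$, a randomized algorithm solves the counting problem for Boolean networks with probability at least $1-n^{-\alpha}$ in worst-case time*
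$$O\bigl(m^{\omega-2}n^D+mn^{D-(3-\omega)\lfloor D/2\rfloor}\bigr).$$
*In particular, its running time is $O(m^{\omega-2}n^D+mn^{D+\omega-3})$.*

A consistent network exists iff every count is positive, and it is unique iff every count is 1. If each weight is stored with its candidate, Step 3 also supplies a matching candidate for every $j$ that has one. The number of consistent networks is the product of the $n$ counts, which schoolbook multiplication finds in $O(n^2)$ time. Therefore:

**Corollary 1.** *For fixed $D\ge2$, the consistency and identification problems can be solved, and the consistent networks counted, with the time and error bounds of Theorem 1.*

**Example 1.** Let $n=D=2$, and take the following examples and numbers $r_k$.

| $k$ | $y_1$ | $y_2$ | $x_1$ | $x_2$ | $r_k$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 0 | 3 |
| 2 | 0 | 1 | 1 | 1 | 14 |
| 3 | 1 | 0 | 0 | 1 | 5 |
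| 4 | 1 | 1 | 1 | 0 | 8 |

The part of $Z$ with rows $x_1,\overline{x_1}$ and columns $x_2,\overline{x_2}$ is
$$\begin{pmatrix}3&14&0&8\\0&0&5&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\\1&0\\0&1\end{pmatrix}=\begin{pmatrix}14&11\\5&0\end{pmatrix}.$$
The weights of the 16 candidates are the 16 subset sums of these entries. Since $W(y_1)=16=11+5=11+5+0$, the matches for $y_1$ are $x_1\oplus x_2$ and $\overline{x_1\wedge x_2}$. Likewise, $W(y_2)=25$ is matched by $x_1$ and $x_1\vee\overline{x_2}$. Both counts are 2.

### 3.3. An algorithm for Boolean functions and noisy data

A single output $y_j$ needs no randomness. Take $r_k=2y_j(k)-1$. Then $r_k\bigl(y_j(k)-f(x(k))\bigr)$ is 1 if $f$ errs on example $k$, and 0 otherwise. Hence
$$W(y_j)-W(f)=\bigl|\{k\mid f(x(k))\ne y_j(k)\}\bigr|,$$
and one application of Lemma 1 gives the exact number of errors of every candidate. Doing this for one output, or for each of $n$ outputs, recovers Theorem 1, Corollary 1, and Theorem 3 of Akutsu *et al.* (2000).

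**Theorem 2.** *For fixed $D\ge2$, the counting problem with $l=1$ can be solved deterministically in $O(T)$ time. For $l=n$ and any threshold $K$, the candidates with fewer than $K$ errors can be counted for all outputs deterministically in $O(nT)$ time.*

### 3.4. An algorithm for functional relations

Let inputs, outputs, and candidates take values in $\{0,\ldots,b-1\}$, where $b$ is fixed. Let $L$ consist of 1 and the $bn$ indicator functions of the conditions $x_i=c$. In (1) and (2), sum over all of the at most $b^D$ rows $a$ of the table of $f$, multiplying each summand by the value of $f$ on that row.

We still have $|L|=O(n)$ and $N=O(n^D)$, so Lemma 1 holds. In Section 3.2, the weights are now less than $bmq$, and the error analysis used only that a coefficient is nonzero. This recovers Theorem 7 of Akutsu *et al.* (2000).

**Theorem 3.** *For a fixed finite domain and fixed $D\ge2$, the counting problem with $l=n$ can be solved with the time and error bounds of Theorem 1.*

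## 4. CONCLUDING REMARKS

For fixed indegree, the counting problem reduces to one integer matrix product and one sort. This route also avoids two points at which the original proof needs further care.

The first is its recursion on $D$, which multiplies the counts for two cofactors. These cofactors must be kept on the same set of variables. For example, let all 16 assignments be given with $y=(x_4\wedge x_1\wedge x_2)\vee(\overline{x_4}\wedge x_3)$. Both cofactors on $x_4$ have at most two inputs, yet no function with three inputs is consistent. Formula (2) never combines counts, so no such bookkeeping arises.

The second is an $O(n^2\log n)$ term in the original analysis for $D=2$, which exceeds the stated bound when $m$ is very small. Radix sort removes it.

The price of the simpler fingerprint is $O(m\log n)$ random bits, whereas a random prime needs only a polylogarithmic number. We do not know whether the bound of Theorem 1 can be attained deterministically. Like the original algorithm, ours relies on fast matrix multiplication, and we make no claim about its speed in practice.
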